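\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\T}{\top}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Unlabeled Sampling with Infinitely Many Transformations and Finitely Many Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
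A theorem of Dokmani\'c says that almost all $m\times n$ matrices $A$ with $m\ge 2n$ determine every $x$, uniquely or up to scale, from $y=TAx$, where $T$ is an unknown member of a countable set of transformations. When that set is infinite, the exceptional null set can contain every matrix that a computer can store. We ask when the theorem survives rounding. We show that it does for every cascade of diagonalizable stages of finite rank $r$, a class that covers unknown permutations, stepped gains and rational delays. A Gaussian matrix rounded to $b$ bits then fails with probability $O(b^{2r}2^{-b})$, with a constant that does not depend on the transformations themselves. Diagonalizability is irrelevant for unrounded matrices, but here it is essential. From any non-diagonalizable matrix one can build a cascade that defeats every finite-precision $A$ with $n\ge2$, however large $m$ is. For finitely generated groups with algebraic entries that act on fewer than $m$ channels, we determine exactly which of the two behaviors occurs. The main tool is a uniform count of the small integer relations satisfied by the elements of a multiplicative group.
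\end{abstract}

\section{Introduction}

Suppose that a digital encoder spreads a signal over $m$ channels using a matrix stored in its memory. On the way to the receiver the channels get shuffled, and each one passes through an amplifier whose gain is an unknown whole number of decibels. The overall level of the signal is certainly lost. Can the stored matrix be chosen so that nothing else is?

This is an instance of the generalized unlabeled sampling problem
\begin{equation}
    \label{eq:model}
    \tag{ULS}
    y = TAx, \qquad T\in\calT,
\end{equation}
in which $A\in\C^{m\times n}$ and the set $\calT$ are known, while $T$ and $x\in\C^n$ are not. When $\calT$ consists of the permutations, Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV} proved that a Gaussian $A$ with $m\ge2n$ almost surely determines every $x$. Dokmani\'c \cite{Dok} extended this, up to a scale, to countable sets of invertible diagonalizable matrices, and suggested that diagonalizability is not essential. Tsakiris and Peng \cite{Tsa,TP,PT} developed a theory for finite sets of arbitrary linear maps.

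For finite $\calT$ the bad matrices lie on a hypersurface, so a sufficiently fine rounding of a random matrix avoids them by the Schwartz--Zippel lemma \cite{Schwartz}. For infinite $\calT$ there are countably many hypersurfaces, and they can cover all rational points. For example, let $\calT$ consist of all invertible diagonal matrices with rational entries, and let $A$ be rational with $n\ge2$. Choose linearly independent rational vectors $x,z$ that are not orthogonal to any nonzero row of $A$. Then $Ax=TAz$ for some $T\in\calT$. So almost every $A$ works, but no $A$ that we could store does.

Rational gains and gains in whole decibels both form countable diagonal groups, and the two groups have the same Zariski closure. Neither measure theory nor dimension counting tells them apart. To our knowledge, the question of which infinite sets $\calT$ can be handled at finite precision has not been studied.

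In this letter we answer it for \emph{cascades}, which are finite chains of unknown operations, each drawn from a given group. Suppose that each of these groups is diagonalizable and has finite rank. The groups need not commute with each other. Then $2n$ measurements still suffice, and a Gaussian matrix rounded to $b$ bits fails with probability exponentially small in $b$ (Theorem~\ref{thm:main}). The number of bits needed does not depend on the eigenvalues or the eigenvectors of the operations, which can be arbitrary complex numbers and vectors. This settles our opening example. Conversely, copies of a single non-diagonalizable operation can be arranged so that every finite-precision matrix with at least two columns fails (Proposition~\ref{prop:converse}). For groups with algebraic entries that leave one channel untouched, these results combine into a dichotomy (Corollary~\ref{cor:dichotomy}).

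The idea behind the positive result is that matrices with $b$-bit entries can distinguish only polynomially many (in $b$) members of such a cascade. An infinite family then behaves like a small finite one. The idea behind the converse is that the other groups contain enough numbers to reproduce every rational direction.

Our starting point is the work of Evertse, Schlickewei and Schmidt \cite{ESS} on linear equations whose unknowns lie in a multiplicative group. They count the solutions of one equation, whereas we must treat all equations with bounded integer coefficients at once. Rational multipliers appear in \cite{SS,Schmidt}. Ostafe, Pomerance and Shparlinski \cite{OPS} showed that few such equations are solvable in a fixed group. Corvaja, Demeio, Rapinchuk, Ren and Zannier \cite{CDRRZ} showed that a product of diagonalizable cyclic groups over a number field has only polylogarithmically many elements of bounded height. For one fixed finitely generated group of algebraic numbers, a bound of the same shape as our Lemma~\ref{lem:main} can be extracted from the height inequality of Evertse used in \cite{CDRRZ}. What the lemma adds is uniformity over all complex groups of a given rank.

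As in \cite{Dok}, we study uniqueness only. Our constants are very large, and we do not try to optimize them.

\section{Main Result}

Our main lemma is about numbers rather than matrices. We multiply and divide vectors coordinatewise, and write $u_J$ for the restriction of $u$ to an index set $J$. The \emph{rank} of a commutative group is the largest number of multiplicatively independent elements in it. For $\gamma\in(\C^*)^N$, let
\[
    \Rel_H(\gamma)=\Big\{q\in\Z^N:\ \max_j|q_j|\le H,\ \sum_j q_j\gamma_j=0\Big\}.
\]

\begin{lem}
    \label{lem:main}
    Let $\Gamma$ be a subgroup of $(\C^*)^N$ of rank at most $r$, let $a\in(\C^*)^N$, and let $H\ge3$. As $\gamma$ ranges over the coset $a\Gamma$, the set $\Rel_H(\gamma)$ takes at most $C(\log H)^r$ different values, where $C$ depends only on $N$ and $r$.
\end{lem}

The exponent is optimal, as the vectors $(1,p_1^{k_1}\cdots p_r^{k_r})$ with distinct primes $p_i$ show.

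The proof uses the absolute logarithmic Weil height $h$; see \cite{BG}. We will need Northcott's theorem, which says that there are finitely many algebraic numbers of bounded degree and bounded height. We will also need the following result.

\smallskip
\noindent\textbf{Theorem} (\cite[Theorem 2.1]{ESS})\textbf{.} \emph{Let $\nu\ge2$, and let $\Gamma$ be a subgroup of $(\Qb^*)^\nu$ of rank $r$. The solutions of $u_1+\dots+u_\nu=1$ that have the form $u=\gamma\zeta$, with $\gamma\in\Gamma$, $\zeta\in(\Qb^*)^\nu$ and
\[
h(\zeta)\le \nu^{-1}\exp(-(4\nu)^{3\nu})\,(1+h(\gamma)),
\]
lie in at most $\exp((5\nu)^{3\nu}(r+1))$ proper linear subspaces of $\Qb^\nu$.}
\smallskip

A homogeneous version is more convenient. For $u\in(\Qb^*)^N$, put $\|u\|=\max_{i,j}h(u_i/u_j)$. This quantity is invariant under scaling and Galois conjugation, and satisfies $\|uu'\|\le\|u\|+\|u'\|$ and $\|u^k\|=|k|\,\|u\|$. We measure distances by $\|u/u'\|$. For $L=\nu+1\ge2$, put
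\[
\epsilon_L=\tfrac12\nu^{-2}\exp(-(4\nu)^{3\nu}),
\]
which decreases with $L$. Dividing by $-u_L$ and applying the theorem gives:

\smallskip
\noindent$(*)$ \emph{Let $L\ge3$, and let $\Gamma$ be a subgroup of $(\Qb^*)^L$ of rank at most $r$. The points $u=\gamma\zeta$ of the hyperplane $\sum_j u_j=0$ with $\gamma\in\Gamma$ and $\|\zeta\|\le\epsilon_L(1+\|\gamma\|)$ lie in $O_{L,r}(1)$ proper subspaces of that hyperplane.}
\smallskip

\noindent Indeed, the vectors $\gamma'=(-\gamma_j/\gamma_L)_{j<L}$ lie in a group of rank at most $r$ and satisfy $\|\gamma\|\le2h(\gamma')$, while $\zeta'=(\zeta_j/\zeta_L)_{j<L}$ satisfies $h(\zeta')\le\nu\|\zeta\|$.

We call a vanishing sum of nonzero terms \emph{nondegenerate} if no nonempty proper subsum vanishes. Every vanishing sum of nonzero terms splits into nondegenerate ones.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We may assume $N\ge2$. Steps 1--3 deal with algebraic points. Steps 2 and 3 adapt, to points of small height, Mann's theorem on roots of unity \cite{Mann} and a determinant argument used in \cite{Evertse,Schmidt}. The specialization in Step 4 and the splitting of the rank in Step 5 follow \cite{ESS}.

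\emph{Step 1: solutions near a coset form few clusters.} Let $a\Gamma\subset(\Qb^*)^N$ and $R\ge0$. Let $S$ be the set of nondegenerate solutions of $\sum_ju_j=0$ of the form $u=\gamma\zeta$, with $\gamma\in a\Gamma$ and $\|\zeta\|\le R$. We claim that
\begin{itemize}
    \item $S$ is a union of $O_{N,r}(1)$ sets of diameter at most $4NR/\epsilon_N$;
    \item if $R\le\epsilon_N$, then $S$ has $O_{N,r}(1)$ elements up to scaling.
\end{itemize}
We prove both claims for $S\cap U$, where $U$ is any subspace of the hyperplane $\sum_j u_j=0$, by induction on $\dim U$. Assume that $S\cap U$ is nonempty.

Call $J\subset\{1,\dots,N\}$ a \emph{circuit} if it is a minimal support of a nontrivial linear relation $\sum_{j\in J}c_ju_j=0$ valid on $U$. Circuits have at least two elements, and their relations span all relations valid on $U$. The circuits also connect the index set. Otherwise some nonempty proper subset $J'$ would contain every circuit that it meets. Expanding $\sum_ju_j=0$ in circuit relations would then give $\sum_{j\in J'}u_j=0$ on $U$, against nondegeneracy.

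Let $J$ be a circuit with $|J|\ge3$. By minimality, the map $u\mapsto c\,u_J$ sends $U$ \emph{onto} the hyperplane of vectors with zero sum. The vectors $c\gamma_J$ lie in a group of rank at most $r+1$. By $(*)$, every $u\in S\cap U$ either lies in one of $O_{N,r}(1)$ proper subspaces of $U$, or satisfies
\begin{equation}
    \label{eq:small}
    R>\epsilon_N(1+\|c\gamma_J\|).
\end{equation}
The proper subspaces, over all circuits, are handled by induction. For the remaining points, \eqref{eq:small} gives $\|c\,u_J\|\le2R/\epsilon_N$. This bound also holds for circuits of size two, where $\|c\,u_J\|=0$. So any two remaining points satisfy $\|(u/u')_J\|\le4R/\epsilon_N$ on every circuit, and by connectivity $\|u/u'\|\le4NR/\epsilon_N$.

If $R\le\epsilon_N$, then \eqref{eq:small} is impossible. Points can then remain only if all circuits have size two, in which case $U$ is a line. This proves both claims.

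\emph{Step 2: rational relations among numbers of small height.} For every $L\ge2$ there is a finite set $\Omega_L$ with the following property. If $\sum_{j\le L}q_j\zeta_j=0$ is nondegenerate, with $q\in(\Q^*)^L$ and $\|\zeta\|\le\epsilon_L$, then all ratios $\zeta_i/\zeta_j$ lie in $\Omega_L$.

To see this, apply Step 1 to the one-point coset $\{q\}$ with $R=\epsilon_L$. All Galois conjugates of $q\zeta$ belong to $S$, so $\zeta_i/\zeta_j$ has degree $O_L(1)$. Its height is at most $1$, and Northcott's theorem applies.

\emph{Step 3: sets of small diameter.} Put $\delta=\epsilon_{N!}/N$. Let $X\subset(\Qb^*)^N$ have diameter at most $\delta$, and suppose that each $\gamma\in X$ satisfies a nondegenerate relation $\sum_jq_j\gamma_j=0$ for some $q=q(\gamma)\in(\Q^*)^N$. We claim that $X$ has $O_N(1)$ elements up to scaling.

Fix $\gamma^0\in X$. To each $\gamma\in X$ attach $\zeta=\gamma/\gamma^0$ and $w=q\zeta$. Let $W$ be the span of all these vectors $w$. Every $w\in W$ satisfies $\sum_j\gamma^0_jw_j=0$, so $k=\dim W<N$. Choose a basis $w^1,\dots,w^k$ among the attached vectors, with $w^l=q^l\zeta^l$. Let $M$ be the set of all products $\zeta^1_{j_1}\cdots\zeta^k_{j_k}$, so that $|M|\le N^N$.

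Now take any $\gamma\in X$. All maximal minors of the matrix with rows $w,w^1,\dots,w^k$ vanish. Expanding one of them gives a vanishing sum of at most $N!$ terms. Each term is a nonzero rational multiple of some $\zeta_j\mu$ with $\mu\in M$, and we call $j$ its \emph{column}. The ratio of two such numbers $\zeta_j\mu$ has height at most $N\delta=\epsilon_{N!}$.

Split each of these sums into nondegenerate subsums. Join $i$ and $j$ by an edge if terms with columns $i$ and $j$ occur in a common subsum. By Step 2, for every edge the ratio $\zeta_i/\zeta_j$ lies in
\[
    \Omega=\bigcup_{2\le L\le N!}\{\omega\mu/\mu':\ \omega\in\Omega_L,\ \mu,\mu'\in M\}.
\]
This set has $O_N(1)$ elements and does not depend on $\gamma$.

Let $J$ be a connected component of the graph. Setting the entries of $w$ outside $J$ to zero deletes whole subsums, so all the minors still vanish. The truncated vector therefore lies in $W$, which gives
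\[
\sum_{j\in J}q_j\gamma_j=\sum_{j\in J}\gamma^0_jw_j=0 .
\]
By nondegeneracy the graph is connected. Every ratio $\zeta_j/\zeta_1$ is thus a product of fewer than $N$ elements of $\Omega$, and the claim follows.

\emph{Step 4: counting nondegenerate relations.} Return to a complex coset $a\Gamma$, and assume only that $\Gamma$ has rank at most $r$ modulo scalars. Call $\gamma$ \emph{special} if it satisfies a nondegenerate relation $\sum_{j=1}^Nq_j\gamma_j=0$ with integers $0<|q_j|\le H$. We claim that $a\Gamma$ has $O_{N,r}((\log H)^r)$ special elements up to scaling.

Take finitely many of them, pairwise not proportional, and normalize their first coordinates to $1$. They lie in a coset of a finitely generated group of rank at most $r$. Consider the $\Qb$-algebra generated by their coordinates and by the inverses of all nonzero coordinates, differences of coordinates, and subsums of the chosen relations. By the Nullstellensatz it has a $\Qb$-algebra homomorphism to $\Qb$. This homomorphism keeps the points distinct and special, and does not increase the rank. So we may assume that the points are algebraic and that $\Gamma$ is finitely generated.

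Since $\|q\|\le\log H$, Step 1 with $R=\log H$ divides the vectors $q\gamma$ into $O_{N,r}(1)$ sets of diameter $O_N(\log H)$. The same is then true of the vectors $\gamma$. By homogeneity and continuity, $\|\cdot\|$ extends from $\Gamma$ to a seminorm on $\Gamma\otimes\R$, a space of dimension at most $r$. The usual volume argument splits a set of diameter $\rho$ in this space into at most $(1+4\rho/\delta)^r$ sets of diameter at most $\delta$. Applying Step 3 to each piece proves the claim.

\emph{Step 5: all relations.} Let $\mathcal J(\gamma)$ be the family of index sets $J$ for which $\gamma_J$ is special. Every element of $\Rel_H(\gamma)$ is a sum of nondegenerate relations with disjoint supports. Hence $\Rel_H(\gamma)$ is determined by $\mathcal J(\gamma)$ together with the vectors $\gamma_J$, $J\in\mathcal J(\gamma)$, each up to scaling.

Fix one of the $O_N(1)$ possible families $\{J_1,\dots,J_t\}$. Put $\Gamma_0=\Gamma$, and let $\Gamma_l$ consist of the elements of $\Gamma_{l-1}$ that are constant on $J_l$. Let $r_l$ be the rank of $\Gamma_{l-1}/\Gamma_l$, so that $\sum_lr_l\le r$. Once $\gamma_{J_1},\dots,\gamma_{J_{l-1}}$ are fixed up to scaling, $\gamma$ is confined to one coset of $\Gamma_{l-1}$. The restriction of $\Gamma_{l-1}$ to $J_l$ has rank $r_l$ modulo scalars. By Step 4 there are $O_{N,r}((\log H)^{r_l})$ choices for $\gamma_{J_l}$ up to scaling. Multiplying over $l$ completes the proof.
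\end{proof}

The lemma also improves \cite[Theorem 2.1]{OPS}. That result concerns equations $\sum_{j\le k}\alpha_j\vartheta_j=0$ whose coefficients are integers of a number field of degree $d$, with coordinates at most $H$ in an integral basis $(\omega_l)$. It says that at most $H^{dk-1+o(1)}$ of them are solvable with $\vartheta_j$ in a given finitely generated group. Apply Lemma~\ref{lem:main} to the vectors $(\omega_l\vartheta_j)_{l,j}$. For fixed $\vartheta$, the last coefficient is determined by the others, so the bound becomes $H^{d(k-1)}(\log H)^{O(1)}$.

We now return to \eqref{eq:model}. A \emph{stage} is a group of invertible $m\times m$ matrices. It is \emph{diagonal} if one basis diagonalizes all its elements. A \emph{cascade} of depth $s$ is a set of products
\begin{equation}
    \label{eq:cascade}
    \calT=\calC_0\,\calG_1\,\calC_1\cdots\calG_s\,\calC_s,
\end{equation}
where the $\calG_l$ are stages and the $\calC_l$ are finite sets of invertible matrices. We put $K=\prod_l|\calC_l|$. The cascade is \emph{diagonal of rank $r$} if all its stages are diagonal and their ranks add up to $r<\infty$. Different stages may have different eigenvectors. Examples of diagonal stages are:
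\begin{itemize}
    \item the powers of a diagonalizable filter (rank at most $1$);
    \item the evolutions $e^{tL}$ with $L$ diagonalizable and $t$ an arbitrary rational delay (rank at most $1$);
    \item independent gains $\diag(g^{k_1},\dots,g^{k_m})$ with $k_j\in\Z$ (rank at most $m$);
    \item independent phases that are arbitrary rational multiples of $\pi$ (rank $0$).
\end{itemize}

Let $\calM_H$ be the set of $m\times n$ matrices whose entries have integer real and imaginary parts in $[-H,H]$. A set is \emph{constructible} if it is defined by a Boolean combination of polynomial equations over $\C$. For a set $\calB$ of triples $(T_1,T_2,A)$, write $\calB_{T_1,T_2}=\{A:(T_1,T_2,A)\in\calB\}$.

\begin{prop}
    \label{prop:test}
    Let $\calB$ be constructible, let $\calT$ be a diagonal cascade of depth $s$ and rank $r$, and let $H\ge3$. The following hold with $C$ depending only on $\calB$, $s$ and $r$.
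    \begin{enumerate}
        \item As $T_1,T_2$ range over $\calT$, the set $\calB_{T_1,T_2}\cap\calM_H$ takes at most $CK^2(\log H)^{2r}$ different values.
        \item Suppose that all these $\calB_{T_1,T_2}$ have codimension at least $e$. Let $A$ have independent entries, none of which takes any value with probability greater than $\theta\le1$. Then
        \[
        \Pr\Big[A\in\calM_H\cap\!\!\bigcup_{T_1,T_2\in\calT}\!\!\calB_{T_1,T_2}\Big]\le CK^2(\log H)^{2r}\theta^e .
        \]
    \end{enumerate}
\end{prop}

\begin{proof}
1) Fix the factors of $T_1$ and $T_2$ that come from the sets $\calC_l$, in one of $K^2$ ways. Diagonalize each stage, and collect the eigenvalues of the remaining $2s$ factors in a vector $\tau\in(\C^*)^{2ms}$. This vector ranges over a group of rank $2r$, and the entries of $T_1$ and $T_2$ are polynomials of degree at most $s$ in $\tau$.

Let $F_1,\dots,F_t$ be the polynomials that define $\calB$, of degree at most $D$. Expand
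\[
    F_l(T_1,T_2,A)=\sum_{\alpha,\beta}c_{l\alpha\beta}\,\tau^\alpha A^\beta,
\]
where $A^\beta$ runs over monomials in the real and imaginary parts of the entries of $A$. Let $\gamma$ list all the numbers $c_{l\alpha\beta}\tau^\alpha$ with $c_{l\alpha\beta}\ne0$. Its length is bounded in terms of $\calB$ and $s$, and it ranges over a coset of a group of rank at most $2r$.

For $A\in\calM_H$, the monomials $A^\beta$ are integers of absolute value at most $H^D$. So $\Rel_{H^D}(\gamma)$ determines which $F_l$ vanish at each $A\in\calM_H$, and hence determines $\calB_{T_1,T_2}\cap\calM_H$. Now apply Lemma~\ref{lem:main}.

2) We use a standard form of the Schwartz--Zippel bound: an irreducible variety $Z$ of codimension $e$ satisfies $\Pr[A\in Z]\le\deg(Z)\theta^e$. It follows by induction on the number of entries, conditioning on the first. If that entry is constant on $Z$, we gain a factor $\theta$ and the codimension drops by one. Otherwise every slice of $Z$ has codimension $e$, and the degrees of its components sum to at most $\deg Z$.

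The closure of $\calB_{T_1,T_2}$ is a union of irreducible components of zero sets of subfamilies of the polynomials $F_l(T_1,T_2,\cdot)$. By B\'ezout's inequality, the sum of their degrees is bounded in terms of $\calB$. Each pair therefore contributes $O_{\calB}(\theta^e)$, and by 1) it suffices to sum over $CK^2(\log H)^{2r}$ pairs.
\end{proof}

We say that $A$ \emph{recovers up to scale} over $\calT$ if, for all $T_1,T_2\in\calT$,
\begin{equation}
    \label{eq:collision}
    T_1Ax=T_2Az,\qquad (x,z)\ne(0,0),
\end{equation}
implies $x=\lambda z$ for some $\lambda\neq0$. We call $A$ \emph{good} if, in addition, $\lambda$ is always an eigenvalue of $T_1^{-1}T_2$ whose eigenspace has dimension greater than $m-n$. This is the guarantee of \cite{Dok}. Such an eigenspace meets the range of every $A$ of full rank, so these scales are unavoidable. If the only such eigenvalue is $1$, a good $A$ determines $x$ uniquely.

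For a single pair we need only a dimension count. It is a version of the results in \cite{Dok,Tsa,PT}, and we include it to keep track of codimensions.

\begin{lem}
    \label{lem:pair}
    Let $T_1,T_2\in\C^{m\times m}$ have rank at least $k\ge2n$.
    \begin{enumerate}
        \item Outside a set of matrices $A$ of codimension at least $k-2n+1$, \eqref{eq:collision} implies $x=\lambda z$ with $\lambda\ne0$.
        \item If $T_1,T_2$ are invertible, then outside a set of positive codimension it also implies $\rank(T_2-\lambda T_1)<n$.
    \end{enumerate}
\end{lem}

\begin{proof}
1) For linearly independent $x,z$, the vectors $Ax$ and $Az$ can be prescribed freely. So \eqref{eq:collision} imposes at least $k$ independent linear conditions on $A$, while $(x,z)$ moves in a projective space of dimension $2n-1$. If instead $x$ or $z$ is zero, then $T_1A$ or $T_2A$ has a kernel, which happens in codimension at least $k-n+1$.

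2) We have $(T_2-\lambda T_1)Az=0$, and we may assume $Az\ne0$. Then $\lambda$ is one of the finitely many eigenvalues of $T_1^{-1}T_2$. If $\rank(T_2-\lambda T_1)\ge n$, the equation imposes at least $n$ conditions on $A$, while $z$ moves in a projective space of dimension $n-1$.
\end{proof}

In particular, for $m\ge2n$ almost all $A$ are good for any countable set of invertible matrices, diagonalizable or not.

By a \emph{$b$-bit Gaussian matrix}, $b\ge1$, we mean a matrix of iid real or complex standard Gaussians whose real and imaginary parts have been rounded to the nearest multiple of $2^{-b}$.

\begin{thm}
    \label{thm:main}
    Let $m\ge2n$, let $\calT$ be a diagonal cascade \eqref{eq:cascade} of depth $s$ and rank $r$, and let $A$ be a $b$-bit Gaussian matrix. There is a constant $C$, depending only on $m$, $s$ and $r$, such that
    \begin{enumerate}
        \item $A$ is good for $\calT$ with probability at least
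        \[1-CK^2\,b^{2r}\,2^{-b};\]
        \item $A$ recovers up to scale over $\calT$ with probability at least
        \[1-CK^2\,b^{2r}\,2^{-b(m-2n+1)}.\]
    \end{enumerate}
    The same bounds hold if the entries of $A$ are iid and uniform on $\{1,\dots,2^b\}$.
\end{thm}

\begin{proof}
Consider the triples $(T_1,T_2,A)$ for which the implication in part 1) or part 2) of Lemma~\ref{lem:pair} fails. Both sets are defined by first-order formulas over $\C$ that depend only on $m$ and $n$, so they are constructible by Chevalley's theorem. For $T_1,T_2\in\calT$, their sections have codimension at least $m-2n+1$ and at least $1$, respectively.

Both properties are unchanged when $A$ is scaled. The Gaussian matrix $2^bA$ has independent entries with atoms of mass at most $2^{-b}$. It lies in $\calM_{4^b}$ except with probability at most $4mn\,e^{-4^b/2}=O_m(2^{-bm})$. Apply Proposition~\ref{prop:test} with $H=4^b$ and $\theta=2^{-b}$. In the uniform case, apply it to $A$ itself.
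\end{proof}

We can now return to the opening example. There $\calT$ consists of the matrices $\Pi\diag(g^{k_1},\dots,g^{k_m})$, where $\Pi$ is a permutation and $g=10^{1/20}$. This is a diagonal cascade with $s=1$, $r=m$ and $K=m!$. Every $T_1^{-1}T_2$ is a permutation matrix weighted by powers of $g$, and each cycle contributes at most one dimension to an eigenspace. An eigenspace of dimension greater than $m-n\ge m/2$ must therefore involve a cycle of length one, so its eigenvalue is a power of $g$. Hence, with high probability, a stored matrix with $2n$ rows and enough bits determines every signal up to a whole number of decibels.

The example of rational gains in the introduction shows that the assumption of finite rank cannot simply be dropped. We next show that the same is true of diagonalizability. We call a matrix \emph{rational} if its entries lie in $\Q(\I)$, which includes all fixed-point and floating-point matrices. A stage \emph{leaves a channel untouched} if all its elements have the block form $\diag(G',1)$.

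\begin{prop}[Converse]
    \label{prop:converse}
    Let $m,n\ge2$, and let $\calG$ be a stage that satisfies one of the following.
    \begin{enumerate}
        \item It contains a non-diagonalizable matrix.
        \item It has algebraic entries, leaves a channel untouched, and has no diagonal subgroup of finite index.
    \end{enumerate}
    Then there is a cascade $\calT\ni I$, all of whose stages equal $\calG$, over which no rational $A\in\C^{m\times n}$ recovers up to scale. Indeed, for each rational $A\ne0$ there is a $T\in\calT$ such that, for every $z$ outside a hyperplane, $TAz=Ax$ for some $x$ that is not a multiple of $z$.
\end{prop}

\begin{proof}
Call a set of matrices \emph{reachable} if it is contained in a cascade whose stages all equal $\calG$. Reachability is preserved by products, inverses, finite unions, and multiplication by fixed invertible matrices.

We first find a set $X\subset\C$ with the following two properties.
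\begin{itemize}
    \item[(a)] For some nilpotent matrix $E$ of rank one, the set $\{I+tE:t\in X\}$ is reachable.
    \item[(b)] For some $D$, any $D$ vectors in $\Q(\I)^m$ satisfy a nontrivial linear relation with coefficients in $X-X$.
\end{itemize}

\emph{Case 1.} Let $G\in\calG$ be non-diagonalizable. There are $\lambda\ne0$ and vectors $u$ and $v\ne0$ with $Gu=\lambda(u+v)$ and $Gv=\lambda v$. Take $\phi\ne0$ with $\phi^\T G=\lambda\phi^\T$, scaled so that $P=I+u\phi^\T$ is invertible. Applying $\phi^\T$ to the equation for $Gu$ gives $\phi^\T v=0$, so $Pv=v$. Since $G^ku=\lambda^k(u+kv)$, we get
\[
    P^{-1}G^kPG^{-k}=P^{-1}(P+kv\phi^\T)=I+kv\phi^\T .
\]
Thus $X=\Z$ satisfies (a), and it satisfies (b) with $D=2m+1$.

\emph{Case 2.} Let $X$ be the set of all entries $G_{ij}$ with $G\in\calG$ and $i,j<m$. For such $i,j$, put $P=I+e_1e_i^\T$ and
\[
S=G(I+e_je_m^\T)G^{-1}=I+(Ge_j)e_m^\T .
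\]
Since $e_m^\T Ge_j=0$ and $e_m^\T P=e_m^\T$, we have
\[
    PSP^{-1}S^{-1}=I+(P-I)Ge_je_m^\T=I+G_{ij}\,e_1e_m^\T .
\]
This proves (a).

For (b), we may assume by Case 1 that every element of $\calG$ is diagonalizable. The Tits alternative \cite{Tits} says that a subgroup of $\mathrm{GL}_m(\C)$ has either a solvable subgroup of finite index or a free subgroup on two generators. In the first case, the Lie--Kolchin theorem gives a triangularizable subgroup of finite index. Its commutators are unipotent and diagonalizable, hence trivial. It therefore consists of commuting diagonalizable matrices and is diagonal, contrary to our assumption.

So $\calG$ contains two matrices that generate a free group. Their entries lie in a number field $F\ni\I$, of degree $d$, say. Let $X_\ell\subset X$ be the set of entries, in positions $i,j<m$, of the $2^\ell$ products of $\ell$ of these two matrices. The products are distinct, so $|X_\ell|\ge2^{\ell/m^2}$. There are also an integer $\Delta\ge1$ and a number $c>1$ such that, for all $\ell$, the elements of $\Delta^\ell X_\ell$ are algebraic integers whose conjugates have modulus at most $c^\ell$.

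Choose $D>m^3d\log_2c$, and fix $u_1,\dots,u_D\in\Q(\I)^m$. After clearing denominators, we see that the sums $\sum_lt_lu_l$ with $t_l\in X_\ell$ take $O(c^{\ell md})$ values as $\ell\to\infty$. There are at least $2^{\ell D/m^2}$ choices of coefficients. For large $\ell$, two choices give the same sum, which proves (b).

\emph{The cascade.} Fix $j$, and let $U_j=\{u\in\Q(\I)^m:u_j=0\}$. By (b), there is a maximal finite family $w_1,\dots,w_p\in U_j$ that satisfies no nontrivial relation with coefficients in $X-X$. By maximality, every $u\in U_j$ satisfies
\[
    t_0u=t_1w_1+\dots+t_pw_p,\qquad t_l\in X-X,\quad t_0\ne0 .
\]
Each $w_le_j^\T$ is nilpotent of rank one, hence conjugate to $E$. By (a), the set $\{I+tw_le_j^\T:t\in X-X\}$ is reachable. Moreover,
\[
    I+t_0ue_j^\T=\prod_{l=1}^p\big(I+t_lw_le_j^\T\big).
\]
Taking the union over $j$, we obtain a single cascade $\calT\ni I$ that contains, for every $j$ and every $u\in U_j$, a matrix $I+t_0ue_j^\T$ with $t_0\ne0$.

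Finally, let $A\ne0$ be rational, with a nonzero row $a_j^\T$. Since $n\ge2$, there is a nonzero $v\in\Q(\I)^n$ with $a_j^\T v=0$. Then $u=Av$ lies in $U_j$, and the corresponding $T\in\calT$ satisfies
\[
    TAz=A\big(z+t_0(a_j^\T z)v\big).
\]
If $a_j^\T z\ne0$, then $z$ and $v$ are linearly independent, so the vector in parentheses is not a multiple of $z$.
\end{proof}

The sets $\calC_l$ in this construction are chosen adversarially, and we do not claim that $\calT=\calG$ itself must fail. Note that when $\calG$ is countable and $m\ge2n$, almost every unrounded $A$ is good for the very same cascade. Putting the two directions together gives the following.

\begin{cor}
    \label{cor:dichotomy}
    Let $m\ge2n\ge4$. Let $\calG$ be either a cyclic stage, or a finitely generated stage with algebraic entries that leaves a channel untouched. The following are equivalent.
    \begin{enumerate}
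        \item $\calG$ has a diagonal subgroup of finite index.
        \item For every cascade whose stages equal $\calG$, a $b$-bit Gaussian matrix is good with probability tending to $1$ as $b\to\infty$.
        \item For every such cascade, at least one rational matrix recovers up to scale.
    \end{enumerate}
\end{cor}

\begin{proof}
A subgroup of finite index in $\calG$ is finitely generated, so if it is diagonal it has finite rank. Absorbing coset representatives into the sets $\calC_l$ turns the cascade into a diagonal one. Thus 1) implies 2) by Theorem~\ref{thm:main}. Clearly 2) implies 3). If 1) fails, then Proposition~\ref{prop:converse} applies, through its first case if $\calG$ is cyclic and its second case otherwise, and so 3) fails.
\end{proof}

\section{Extension to row-selection matrices}

In \cite{UHV,TP,PT} some of the samples may also be lost. The measurement is then $y=RTAx$, where the unknown matrix $R$ selects $k$ of the $m$ rows in an arbitrary order. Our arguments cover this case, and they also allow priors on the signal.

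\begin{cor}
    Let $\calT$ be a diagonal cascade of depth $s$ and rank $r$, and let $A$ be a $b$-bit Gaussian matrix.
    \begin{enumerate}
        \item If $k\ge2n$, then every $x$ is determined up to scale by $RTAx$, with probability at least $1-CK^2b^{2r}2^{-b(k-2n+1)}$.
        \item Let $\mathcal X\subset\C^n$ be constructible, for instance the set of vectors of a given sparsity. Suppose that almost all unrounded matrices determine every $x\in\mathcal X$ uniquely within $\mathcal X$. Then so does $A$, with probability at least $1-CK^2b^{2r}2^{-b}$.
    \end{enumerate}
    Here $C$ depends only on $m,n,s,r$ and, in 2), on $\mathcal X$.
\end{cor}

\begin{proof}
Pad the selection matrices with zero rows, and absorb them into $\calC_0$. This multiplies $K$ by at most $m!$. The proof of Proposition~\ref{prop:test} does not use the invertibility of the matrices in $\calC_0$.

For 1), repeat the proof of Theorem~\ref{thm:main}, using part 1) of Lemma~\ref{lem:pair}. For 2), let $\calB$ be the set of triples for which $T_1Ax=T_2Az$ holds with some distinct $x,z\in\mathcal X$. It is constructible and invariant under scaling $A$. A constructible set of full dimension contains almost all matrices, real or complex. So by hypothesis every section of $\calB$ over a pair from the cascade has positive codimension, and the same proof applies with $e=1$.
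\end{proof}

Thus the uniqueness criteria for generic matrices in \cite{Tsa,TP,PT}, which can be checked one pair of transformations at a time, carry over to infinite diagonal cascades at finite precision.

\section{Conclusion and future work}

We asked whether recovery under infinitely many unknown transformations requires a sensing matrix of infinite precision. For diagonal cascades of finite rank it does not. The usual $2n$ measurements suffice, with a number of bits that is independent of the transformations. For the groups in Corollary~\ref{cor:dichotomy}, having a diagonal subgroup of finite index is exactly what makes every cascade tractable at finite precision.

Several questions remain. Our constant inherits the size of the bounds in \cite{ESS}, and we do not know whether a number of bits polynomial in $m$, $s$ and $r$ suffices. Proposition~\ref{prop:test} bounds the number of transformations that need to be tested but does not locate them, so it gives no way to certify a particular matrix. Finally, we do not know whether the dichotomy extends to noncommutative groups of diagonalizable matrices that have transcendental entries, or that act on all $m$ channels.

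\end{document}
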